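# The Value of Nonlinear Feedback in Linear-Quadratic-Gaussian Control with a Conditional Value-at-Risk Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon linear-quadratic-Gaussian (LQG) control when the objective is the conditional value-at-risk (CVaR) of the total cost at level $q$. The controller has perfect recall and its decisions are unconstrained. The cost may be any quadratic that is strictly convex in the decisions. It need not be jointly convex in decisions and noise, so the class includes trading problems with many assets, linear price impact and Gaussian return signals. We measure a policy by its risk premium: its CVaR minus the smallest attainable expected cost.

We show that for $q\le1/2$ the classical affine exponential-utility policy, suitably tuned, has a risk premium within an absolute constant factor of that of the best nonlinear policy. The constant does not depend on the dimension, the horizon or the coefficients. As $q\to0$, the worst-case advantage of nonlinear over affine policies lies asymptotically between $\sqrt{\pi/2}$ and $2$, so it does not vanish. As $q\to1$, it is asymptotic to $\ell/\log\ell$, where $\ell=\log\frac1{1-q}$.

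The proofs view the problem as a game against an adversary whose likelihood ratio is bounded. Our adversary follows the Gaussian worst case of the exponential problem until its forecast of its own drift exhausts an energy budget, and then freezes that forecast.

## 1. Introduction

Min, Moallemi and Maglaras (2022) minimized the CVaR of the implementation shortfall in a one-asset, infinite-horizon version of the model of Almgren and Chriss (2000). Their solution is a nonlinear feedback rule. It improves on the best static schedule by 5–15% at moderate levels $q$, and by an unbounded factor as $q\to1$. They point out that their model is one instance of LQG control with a CVaR objective. This raises a general question: how much can nonlinear feedback gain in such problems, and can the gain grow with the number of assets, signals or periods?

Dynamic programming does not readily answer this. It requires an additional state variable, either the running cost (Bäuerle and Ott, 2011) or the quantile level (Chow et al., 2015). The second approach can fail without convexity (Hau et al., 2023). Miller and Yang (2017) give a bilevel method in continuous time. In each case the value function is no longer quadratic, and the closed form of Min et al. depends on a scaling symmetry of their model.

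A second line of work keeps the Riccati structure. Affine policies are exactly optimal for exponential utility (Jacobson, 1973; Whittle, 1981) and for several distributionally robust criteria (Petersen et al., 2000; Taşkesen et al., 2025). Exponential moments bound CVaR from above (Ahmadi-Javid, 2012). For positive definite costs under moment ambiguity, Chapman and Lessard (2021) derive a Riccati-type upper bound on CVaR and leave its tightness open. Chertkov et al. (2012) treat tail criteria for a fixed system in the long-horizon limit. To our knowledge, the literature contains no matching lower bound that applies to all nonlinear policies, holds uniformly over systems, and allows the indefinite costs that arise in trading.

**This paper.** We prove such a bound for finite-horizon problems with perfect recall, unconstrained decisions and a cost strictly convex in the decisions. Normalize the smallest expected cost to zero and put $K=\log(1/q)$. Let $\lambda(K)$ be the smallest $\lambda$ for which some affine policy has $\mathbb E e^{C/\lambda}\le 1/q$. Theorem 1 states that

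$$\theta(K)\,K\lambda(K)\ \le\ \inf_{\text{all policies}}\mathrm{CVaR}_q\ \le\ \inf_{\text{affine policies}}\mathrm{CVaR}_q\ \le\ 2K\lambda(K).$$

The function $\theta$ is universal. It is bounded away from zero for $q\le1/2$, and it tends to one as $q\to0$.

**Practical contributions.** Let $\Gamma(q)$ be the supremum, over this class, of the ratio between the best affine and the best nonlinear risk premium.

First, $\Gamma$ is bounded on $(0,1/2]$. Adding assets, signals or periods cannot make nonlinear feedback arbitrarily valuable.

Second, the advantage can persist in the far tail. As $q\to0$, nonlinear feedback can remove about 20% of the affine premium in some problems, and asymptotically at most half of it in any problem.

Third, the blow-up that Min et al. found near risk neutrality has an exact worst-case rate, $\Gamma(q)\sim\ell/\log\ell$. For mean–CVaR objectives with the worst choice of weight, this rate holds at both ends of the range of $q$, with $\ell=\log(1/\min\{q,1-q\})$.

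We do not compute a numerical bound for moderate $q$, and we do not close the gap between $\sqrt{\pi/2}$ and $2$.

**Mathematical contributions.** Following Min et al., we regard CVaR as a game against an adversary who adds drift to a Brownian motion, subject to an almost sure bound on the likelihood ratio. The adversary of the exponential problem is Gaussian and generally violates this bound. Simply truncating its likelihood ratio does not work. Truncation makes some returns slightly predictable, and a controller with low trading costs can earn an arbitrarily large amount from that.

We instead stop the adversary's *forecast* of its drift and let it carry out the last forecast. The loss from stopping is paid for by the entropy that has been committed. We then bound the likelihood ratio with a one-dimensional cutoff that only rescales the returns that were already predictable.

Stopping a martingale at a level set is a classical device (e.g., Gundy, 1968), and the rescaling property is related to the martingale property of the drift in Föllmer (1985). The upper bound in Theorem 1 is standard. Our contribution is the lower bound and its consequences.

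**Organization of paper.** §2 states the model. §3 constructs the adversary. §4 gives the two-sided bound. §5 compares nonlinear and affine policies. §6 covers other risk measures and continuous time. Most proofs are in the appendix.

## 2. Problem

### 2.1. Model

Let $w=(w_1,\dots,w_n)$ be a standard Gaussian vector under $\mathbb P$.

**Definition 1 (LQG problem).** An *LQG problem* consists of integers $0\le t_1\le\dots\le t_m\le n$ and a polynomial $C(u,w)$ on $\mathbb R^m\times\mathbb R^n$, of degree at most two, whose Hessian in $u$ is positive definite. A *policy* takes each $u_j$ to be a square-integrable function of $w_1,\dots,w_{t_j}$. It is *affine* if these functions are affine.

A linear system with additive Gaussian noise takes this form once the state is eliminated. Noisy linear observations are allowed. One subtracts the known effect of past decisions from them (see Taşkesen et al., 2025), orthonormalizes in time order, and lists the unobserved noise last.

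For example, discretizing the model of Min et al. on a finite horizon gives the cost

$$\frac{\eta}{2\Delta}\sum_{i=1}^n(X_i-X_{i-1})^2-\sigma\sqrt\Delta\sum_{i=1}^{n-1} X_iw_i,\qquad X_0=x,\quad X_n=0,$$

where the position $X_i$ is chosen before $w_i$ is seen. The second sum destroys joint convexity. One may add further assets, return signals as in Gârleanu and Pedersen (2013), or linear transient impact, provided that the impact cost stays strictly convex.

**Lemma 1 (Normal form).** *Let $J$ be the smallest expected cost. There is a bijection $u\mapsto v$ of the set of policies, preserving affinity in both directions, under which $C-J$ becomes*

$$C^v=Y+\langle v,\zeta\rangle+\tfrac12|v|^2. \tag{1}$$

*Here $Y$ is a centered polynomial of degree at most two in $w$, and $\zeta_j$ is a linear function of $w_{t_j+1},\dots,w_n$.*

We work with (1) and call it the problem $(Y,\zeta)$. Every policy has $\mathbb EC^v=\frac12\mathbb E|v|^2\ge0$. If $Y\equiv0$, then $v=0$ is optimal for all the objectives below, so we assume $Y\not\equiv0$.

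### 2.2. Conditional Value-at-Risk

For $q\in(0,1]$ and an integrable cost $C$,

$$\mathrm{CVaR}_q[C]=\sup\{\mathbb E[ZC]:\ 0\le Z\le1/q,\ \mathbb EZ=1\}.$$

For $q<1$, the substitution $Z\mapsto(1-qZ)/(1-q)$ gives

$$q\,\mathrm{CVaR}_q[C]=\mathbb EC+(1-q)\,\mathrm{CVaR}_{1-q}[-C]. \tag{2}$$

For $\alpha\in(0,1]$, let $\rho_{q,\alpha}=(1-\alpha)\mathbb E+\alpha\,\mathrm{CVaR}_q$. This functional is monotone, subadditive and Lipschitz on $L^1$. For $q\in(0,1)$, define

$$V(q,\alpha)=\inf_v\rho_{q,\alpha}[C^v],\qquad V^{\rm aff}(q,\alpha)=\inf_{v\text{ affine}}\rho_{q,\alpha}[C^v],\qquad \Gamma(q,\alpha)=\sup\frac{V^{\rm aff}(q,\alpha)}{V(q,\alpha)}.$$

The supremum is over LQG problems of all sizes. We omit $\alpha$ when it equals one. The denominator is at least $\alpha V(q)$, which is positive by Theorem 1.

### 2.3. The Exponential Problem

For $\kappa>0$, let

$$\lambda(\kappa)=\inf\{\lambda>0:\ \mathbb E e^{C^v/\lambda}\le e^\kappa\text{ for some affine }v\}.$$

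This is nonincreasing in $\kappa$. For fixed $\lambda$, the minimization over $v$ is the classical exponential LQG problem, so $\lambda(\kappa)$ is found by a scalar search.

**Proposition 1 (Exponential policy).** *The infimum $\lambda=\lambda(\kappa)$ is positive and is attained by an affine policy $v^\kappa$ with the following properties.*

*(i) The formula $d\mathbb G/d\mathbb P=\exp(C^{v^\kappa}/\lambda-\kappa)$ defines a nondegenerate Gaussian law.*

*(ii) $\mathbb E_{\mathbb G}[v_j^\kappa+\zeta_j\mid w_1,\dots,w_{t_j}]=0$ for every $j$.*

*(iii) $\mathbb EC^{v^\kappa}=\frac12\mathbb E|v^\kappa|^2\le\kappa\lambda$.*

*(iv) $\mathrm{CVaR}_p[C^{v^\kappa}]\le\lambda(\kappa+\log(1/p))$ for every $p\in(0,1]$.*

## 3. The CVaR Game

### 3.1. The Adversary's Payoff

We realize the noise as $w_i=W_i-W_{i-1}$, where $W$ is a Brownian motion on $[0,n]$ with completed filtration $(\mathcal F_t)$. This lets the adversary stop exactly when a budget is reached. We write $\|\cdot\|$ for the norm of $L^2[0,n]$.

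For a law $\mathbb Q\ll\mathbb P$ under which $w$ is square integrable, put

$$S(\mathbb Q)=\frac12\sum_j\mathbb E_{\mathbb Q}\Big[\mathbb E_{\mathbb Q}[\zeta_j\mid\mathcal F_{t_j}]^2\Big],\qquad F(\mathbb Q)=\mathbb E_{\mathbb Q}Y-S(\mathbb Q).$$

The term $S(\mathbb Q)$ is what the controller can earn from the predictability that $\mathbb Q$ introduces. If $d\mathbb Q/d\mathbb P$ is bounded, completing the square in (1) gives $\mathbb E_{\mathbb Q}C^v\ge F(\mathbb Q)$ for every policy. Hence

$$V(e^{-K})\ \ge\ D(K):=\sup\{F(\mathbb Q):\ d\mathbb Q/d\mathbb P\le e^K\}. \tag{3}$$

### 3.2. Freezing the Forecast

Fix $\kappa,\beta>0$, and write $\lambda=\lambda(\kappa)$ and $\delta=e^{-\beta^2/(8\kappa)}$. Define $\mathbb G$ on path space by the density in Proposition 1(i). Under $\mathbb G$, the process $W$ has a drift $h$ that is affine in its past.

The adversary's *forecast* at time $t$ is the function

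$$f^t_s=\mathbb E_{\mathbb G}[h_s\mid\mathcal F_t],\qquad 0\le s\le n.$$

It consists of the drift already applied and the drift still expected. Appendix B shows that $t\mapsto f^t$ is continuous in $L^2[0,n]$. Let

$$\tau=n\wedge\inf\Big\{t:\ \|f^t\|^2\ge2\kappa\ \text{ or }\ \int_0^th_s\,(dW_s-h_s\,ds)\ge\beta\Big\}.$$

If $\|f^0\|^2\le2\kappa$, put $f=f^\tau$. Otherwise $\tau=0$, and we put $f=\sqrt{2\kappa}\,f^0/\|f^0\|$. In both cases $f$ is adapted, the whole function $f$ is $\mathcal F_\tau$-measurable, and $\|f\|^2\le2\kappa$. Define

$$\frac{d\mathbb Q_0}{d\mathbb P}=\exp\Big(\int_0^nf\,dW-\tfrac12\|f\|^2\Big),\qquad B_t=W_t-\int_0^tf_s\,ds.$$

Then $B$ is a $\mathbb Q_0$-Brownian motion, and $\mathbb Q_0=\mathbb G$ on $\mathcal F_\tau$.

**Proposition 2 (Frozen adversary).** *We have*

$$F(\mathbb Q_0)\ge(1-\delta)\,\kappa\lambda,\qquad S(\mathbb Q_0)\le(6+8\kappa)\,\kappa\lambda.$$

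The first inequality comes from an exact balance. Freezing costs the adversary at most $\kappa\lambda$ times the probability of stopping early. On paths where the forecast reaches its budget, the adversary has committed entropy $\kappa$, which is worth $\lambda$ per unit.

### 3.3. Bounding the Likelihood Ratio

After $\tau$, the likelihood ratio can still be large. Given $\mathcal F_\tau$, however, it depends on a single Gaussian variable, which we cut off.

**Lemma 2 (Cutoff).** *There is an absolute constant $r_0$ such that, for each $r\ge r_0$, some even Lipschitz function $\chi_r\ge0$ vanishes outside $(-r,r)$ and satisfies*

$$\mathbb E\chi_r(\xi)=\mathbb E[\xi^2\chi_r(\xi)]=1,\qquad \log\chi_r\le e^{-r^2/4},\qquad r^2\,\mathbb E\frac{\chi_r'(\xi)^2}{\chi_r(\xi)}\le e^{-r^2/4}.$$

*Here $\xi$ is standard normal, $0/0=0$, and $\chi_r(x)$ is jointly continuous in $(r,x)$.*

Suppose that $\beta^2\ge2r_0^2\kappa$, and let $\nu=\|f1_{(\tau,n]}\|$. On $\{\nu>0\}$, put

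$$\xi=\frac1\nu\int_\tau^nf\,dB,\qquad r=\frac\beta\nu\ge r_0,\qquad \frac{d\mathbb Q}{d\mathbb Q_0}=\chi_r(\xi).$$

On $\{\nu=0\}$, put $d\mathbb Q/d\mathbb Q_0=1$.

**Proposition 3 (Bounded adversary).** *If $\beta^2\ge2r_0^2\kappa$, then $\mathbb Q$ is a probability measure, and*

$$\log\frac{d\mathbb Q}{d\mathbb P}\le\kappa+2\beta+\delta,\qquad \mathbb E_{\mathbb Q}Y=\mathbb E_{\mathbb Q_0}Y,\qquad S(\mathbb Q)\le\Big(1+\frac\delta{\beta^2}\Big)S(\mathbb Q_0).$$

The last bound is multiplicative, so the size of $\zeta$ never enters the estimates.

## 4. Minimal CVaR Cost

**Theorem 1 (Two-sided bound).** *There is a function $\theta:(0,\infty)\to(0,1]$ with*

$$\inf_{K\ge K_0}\theta(K)>0\ \text{ for every }K_0>0,\qquad \theta(K)=1-O\Big(\sqrt{\tfrac{\log K}{K}}\Big)\ \text{ as }K\to\infty,$$

*such that, for every LQG problem in the form (1) and every $q=e^{-K}\in(0,1)$,*

$$\theta(K)\,K\lambda(K)\le D(K)\le V(q)\le V^{\rm aff}(q)\le\mathrm{CVaR}_q[C^{v^K}]\le2K\lambda(K).$$

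**Proof.** By (3) and Proposition 1(iv), only the first inequality remains. Call $(\kappa,\beta)$ admissible for $K$ if

$$\beta^2\ge2r_0^2\kappa,\qquad \kappa+2\beta+\delta\le K,\qquad \gamma:=1-\delta-\frac{(6+8\kappa)\delta}{\beta^2}>0.$$

For such a pair, Propositions 2 and 3 give $D(K)\ge\gamma\kappa\lambda(\kappa)\ge\gamma\kappa\lambda(K)$. Let $\theta(K)$ be the supremum of $\gamma\kappa/K$ over admissible pairs. It does not depend on the problem.

Given $K_0$, take $\beta=K_0/4$ and $\kappa$ sufficiently small. This pair is admissible for all $K\ge K_0$ and has $\gamma\ge1/2$. Thus $\theta(K)\ge\kappa/(2K)$ for those $K$.

For large $K$, take $\beta=\sqrt{8K\log K}$ and $\kappa=K-3\beta$. Then $\delta\le1/K$, the pair is admissible, and $\gamma=1-O(1/K)$. Together, these two choices give both properties of $\theta$. ∎

The limiting constants $1$ and $2$ in this theorem cannot be improved, even with $\zeta=0$. For $Y=(w_1^2-1)/2$, we have $\lambda(K)\to1$ and $V(q)\sim K$. For $Y=w_1$, we have $K\lambda(K)=\sqrt{K/2}$ and $V(q)\sim\sqrt{2K}$.

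## 5. Cost Analysis: Nonlinear vs. Affine Policies

### 5.1. The Worst-Case Ratio

Let $\ell=\log(1/\min\{q,1-q\})$.

**Theorem 2 (CVaR).** *Over the class of Definition 1:*

*(i) $\sup_{q\le q_1}\Gamma(q)<\infty$ for every $q_1<1$.*

*(ii) $\displaystyle\sqrt{\pi/2}\le\liminf_{q\to0}\Gamma(q)\le\limsup_{q\to0}\Gamma(q)\le2$.*

*(iii) $\Gamma(q)=(1+o(1))\,\ell/\log\ell$ as $q\to1$.*

The boundedness for small $q$ is lost once the objective may put most of its weight on the mean.

**Theorem 3 (Mean–CVaR).** *The quantity $\bar\Gamma(q)=\sup_{0<\alpha\le1}\Gamma(q,\alpha)$ is finite for every $q\in(0,1)$. Both as $q\to0$ and as $q\to1$,*

$$\bar\Gamma(q)=(1+o(1))\,\frac{\ell}{\log\ell}.$$

### 5.2. Reduction to the Risk-Averse Case

By (2), we can write

$$\rho_{q,\alpha}[C]=(1-\varsigma\epsilon)\,\mathbb EC+\epsilon\,\mathrm{CVaR}_p[\varsigma C] \tag{4}$$

with either of the choices

$$(\varsigma,p,\epsilon)=(+1,\ q,\ \alpha)\qquad\text{or}\qquad(\varsigma,p,\epsilon)=\big(-1,\ 1-q,\ \alpha(1-q)/q\big).$$

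**Proposition 4 (Reduction).** *For either choice, if $0<k\le\log(1/p)$ and $2\epsilon e^k\le1$, then*

$$\Gamma(q,\alpha)\le\frac1{\theta(k)}\Big(3e^k+1+\frac{\log(1/p)}k\Big).$$

The proof applies Theorem 1 to an auxiliary problem with more expensive control. When $q$ is near one, the auxiliary problem also reverses the sign of the risk. The sharp constant in Theorem 2(iii) comes from the fact that $\theta(k)\to1$.

### 5.3. Extremal Problems

All the lower bounds come from one hedging model. With $W$ now a Brownian motion on $[0,1]$, let

$$C^u=Y+\int_0^1u_t\,dW_t+\frac\eta2\int_0^1u_t^2\,dt. \tag{5}$$

Restrict $u$ to be constant on each of $n$ equal intervals and to depend on the earlier increments of $W$ over those intervals. For the two choices of $Y$ below, this is an LQG problem with $J=0$.

For $Y=\pm(W_1^2-1)/2$, a nonlinear policy can hedge only the rare large values of $W_1^2$. This is cheap, and it produces the factor $\ell/\log\ell$.

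For $Y=W_1w_{n+1}$, where $w_{n+1}$ is revealed after trading ends, the tail loss is proportional to $|W_1|$. A nonlinear policy can replicate $|W_1|$, whereas an affine policy generates only quadratic payoffs. This produces the factor $1/\mathbb E|W_1|=\sqrt{\pi/2}$.

## 6. Extensions

The first extension concerns risk measures in the form of Kusuoka (2001).

**Corollary 1 (Other coherent risk measures).** *Let $\rho[C]=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}_q[C]\,\mu(dq)$, where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. Suppose that $\rho$ is not the mean, and that $\rho[C]\le c\|C\|_{L^r}$ for some finite $c$ and $r\ge1$. Then there is a constant $c_\rho$ such that every LQG problem in the form (1) satisfies*

$$\inf_{v\text{ affine}}\rho[C^v]\le c_\rho\inf_v\rho[C^v].$$

For the second extension, let $W$ be a multidimensional Brownian motion on a finite interval $[0,T]$. Policies are all square-integrable progressively measurable processes $u$, and

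$$C^u=Y+\tfrac12\langle u,Hu\rangle+\langle u,\phi\rangle+\int_0^T(Lu)_t\cdot dW_t. \tag{6}$$

The inner product is that of $L^2[0,T]$. The operators $H$ and $L$ are deterministic and bounded, with $H$ symmetric and coercive and $L$ causal. The random function $\phi$ is square integrable and affine in $W$. The variable $Y$ lies in the Wiener chaos of order at most two.

**Corollary 2 (Continuous time).** *For the problem (6), let $J=\inf_u\mathbb EC^u$. For all $q\in(0,1)$ and $\alpha\in(0,1]$,*

$$\inf_{u\text{ affine in }W}\rho_{q,\alpha}[C^u]-J\ \le\ \Gamma(q,\alpha)\Big(\inf_u\rho_{q,\alpha}[C^u]-J\Big).$$

---

**Organization of appendix.** Appendix A proves the preliminary results of §2. Appendix B analyzes the adversary of §3. Appendix C proves the bounds of §5, and Appendix D proves the two corollaries.

## A. Proofs for §2

**Proof of Lemma 1.** Factor the Hessian in $u$ as $M^\top M$, with $M$ lower triangular and invertible. Since the $t_j$ are nondecreasing, $u\mapsto y=Mu$ is a bijection of policies. In these variables,

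$$C=\tfrac12|y|^2+\langle y,z\rangle+c(w),$$

with $z$ affine and $c$ quadratic in $w$. Put $\bar z_j=\mathbb E[z_j\mid w_1,\dots,w_{t_j}]$, $\zeta=z-\bar z$ and $v=y+\bar z$. Then

$$C=\tfrac12|v|^2+\langle v,\zeta\rangle+\big(c(w)-\tfrac12|\bar z|^2-\langle\bar z,\zeta\rangle\big).$$

Every policy has $\mathbb E\langle v,\zeta\rangle=0$, so the mean of the last term is $J$. ∎

**Proof of Proposition 1.** For affine $v$ and $x>0$, let $\Phi(v,x)=\mathbb Ee^{xC^v}$. It is finite exactly when $I-x\nabla_w^2C^v$ is positive definite. This condition defines an open set, on which $\Phi$ is smooth.

Choose $x_0>0$ with $\Phi(0,x_0)\le e^\kappa$, and consider the set

$$\{(v,x):\ x\ge x_0,\ \Phi(v,x)\le e^\kappa\}.$$

It is closed by Fatou's lemma. On it, Jensen's inequality gives $\frac x2\mathbb E|v|^2\le\kappa$, so $v$ is bounded. If $x_i\to\infty$ in this set, then $v_i\to0$ and $C^{v_i}\to Y$ pointwise. Since $\mathbb P(Y>0)>0$, Fatou's lemma would give $\Phi(v_i,x_i)\to\infty$. The set is therefore compact. Let $(v^\kappa,1/\lambda)$ be a point of it with the largest $x$.

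No affine $v$ has $\Phi(v,1/\lambda)<e^\kappa$, since otherwise $x$ could be increased. Thus $v^\kappa$ minimizes $\Phi(\cdot,1/\lambda)$, with value $e^\kappa$. This proves (i).

The first-order condition says that, under $\mathbb G$, the variable $v_j^\kappa+\zeta_j$ is orthogonal to all affine functions of $w_1,\dots,w_{t_j}$. As $\mathbb G$ is Gaussian, (ii) follows. Claim (iii) is the Jensen bound above. Finally, any density $Z\le1/p$ satisfies

$$\mathbb E[ZC^{v^\kappa}]/\lambda\le\log\mathbb E\big[Ze^{C^{v^\kappa}/\lambda}\big]\le\kappa+\log(1/p),$$

which gives (iv). ∎

## B. Proofs for §3

### B.1. Proof of Proposition 2

Write $\bar v=v^\kappa$ and $g=\bar v+\zeta$.

*Step 1: the Gaussian adversary.* Under $\mathbb P$, given $\mathcal F_t$, the vector $w$ is Gaussian with mean $x_t=(W_{i\wedge t}-W_{(i-1)\wedge t})_{i\le n}$ and a deterministic covariance between $0$ and $I$. The Hessian of $\log(d\mathbb G/d\mathbb P)$ is strictly below $I$. Gaussian integration therefore shows that the density process of $\mathbb G$ is the exponential of a quadratic in $x_t$, with coefficients continuous and piecewise smooth in $t$. By Itô's formula,

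$$C^{\bar v}=\kappa\lambda+\lambda\Big(\int_0^nh\,dW-\tfrac12\|h\|^2\Big), \tag{7}$$

where $h_t$ is affine in $x_t$ with bounded coefficients.

Under $\mathbb G$, the process $x_t$ solves a linear stochastic differential equation. For $s>t$, it follows that $f^t_s$ is affine in $x_t$, with coefficients that are bounded and continuous in $t$. Hence $t\mapsto f^t$ is continuous in $L^2[0,n]$. Optional sampling gives $f_s^\tau=\mathbb E_{\mathbb G}[h_s\mid\mathcal F_\tau]$.

With bounded deterministic coefficients, we may write

$$h_s=a_0(s)+\int_0^sa(s,t)\,dW_t,\qquad g_j=b_j^0+\int_0^nb_j(t)\,dW_t. \tag{8}$$

Under $\mathbb G$, the Brownian bridges between integer times remain independent of $w$. Proposition 1(ii) thus gives

$$\mathbb E_{\mathbb G}[g_j\mid\mathcal F_{t_j}]=0. \tag{9}$$

*Step 2: the payoff of a drift.* Let $e$ be an adapted process with $\|e\|$ bounded. Let $\mathbb Q^e$ be the law under which $W$ has drift $e$, and write $\mathbb E^e$ for its expectation. Completing the square in (1) gives

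$$F(\mathbb Q^e)=\mathbb E^eC^{\bar v}-\frac12\sum_j\mathbb E^e\Big[\mathbb E^e[g_j\mid\mathcal F_{t_j}]^2\Big].$$

By (7), $\mathbb E^eC^{\bar v}=\kappa\lambda+\lambda\,\mathbb E^e\int_0^n(he-\frac12h^2)\,ds$. Therefore

$$F(\mathbb Q^e)=\kappa\lambda+\frac\lambda2\mathbb E^e\|e\|^2-R(e), \tag{10}$$

where

$$R(e)=\frac\lambda2\mathbb E^e\|h-e\|^2+\frac12\sum_j\mathbb E^e\Big[\mathbb E^e[g_j\mid\mathcal F_{t_j}]^2\Big].$$

Since $F(\mathbb P)=0$, we have $R(0)=\kappa\lambda$. Computing $R(0)$ from (8) by the Itô isometry yields

$$\omega_0+\int_0^n\omega(t)\,dt=\kappa\lambda, \tag{11}$$

with the nonnegative quantities

$$\omega_0=\frac\lambda2\|a_0\|^2+\frac12\sum_j(b_j^0)^2,\qquad \omega(t)=\frac\lambda2\int_t^na(s,t)^2\,ds+\frac12\sum_{j:\,t_j>t}b_j(t)^2.$$

*Step 3: the loss from freezing.* We claim that

$$R(f)\le\kappa\lambda\,\mathbb Q_0(\tau<n). \tag{12}$$

Suppose first that $f=f^\tau$. Taking $\mathbb E_{\mathbb G}[\,\cdot\mid\mathcal F_\tau]$ in (8) replaces $dW_t$ by $f_t\,dt$ after $\tau$. Subtracting the result from (8) gives

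$$h_s-f_s=\int_{\tau\wedge s}^sa(s,t)\,dB_t,\qquad g_j=\mathbb E_{\mathbb G}[g_j\mid\mathcal F_\tau]+\int_\tau^nb_j(t)\,dB_t.$$

Recall that $\mathbb Q_0=\mathbb G$ on $\mathcal F_\tau$. The $\mathbb Q_0$-conditional expectation of $\mathbb E_{\mathbb G}[g_j\mid\mathcal F_\tau]$ given $\mathcal F_{t_j}$ is therefore $\mathbb E_{\mathbb G}[g_j\mid\mathcal F_{\tau\wedge t_j}]$, which vanishes by (9). Thus

$$\mathbb E_{\mathbb Q_0}[g_j\mid\mathcal F_{t_j}]=\int_{\tau\wedge t_j}^{t_j}b_j(t)\,dB_t.$$

The Itô isometry now gives $R(f)=\int_0^n\mathbb Q_0(\tau<t)\,\omega(t)\,dt$, and (12) follows from (11).

In the remaining case, $\tau=0$ and $f=cf^0$ with $0<c<1$. Taking $\mathbb G$-expectations in (8) gives

$$f_s^0=a_0(s)+\int_0^sa(s,t)f_t^0\,dt,\qquad 0=b_j^0+\int_0^nb_j(t)f_t^0\,dt.$$

It follows that

$$h_s-f_s=(1-c)a_0(s)+\int_0^sa(s,t)\,dB_t,\qquad g_j=(1-c)b_j^0+\int_0^nb_j(t)\,dB_t.$$

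Hence $R(f)=(1-c)^2\omega_0+\int_0^n\omega(t)\,dt\le\kappa\lambda$, which is again (12).

*Step 4: the bound on $F$.* By (10) and (12),

$$F(\mathbb Q_0)\ge\kappa\lambda\Big(1-\mathbb Q_0(\tau<n)+\mathbb Q_0(\|f\|^2=2\kappa)\Big).$$

On $\{\tau<n\}$, either $\|f\|^2=2\kappa$ or $\int_0^\tau f\,dB=\beta$. The martingale $\int f\,dB$ has quadratic variation at most $2\kappa$. By the exponential martingale inequality, the second event has probability at most $e^{-\beta^2/(4\kappa)}\le\delta$. This proves the first claim.

*Step 5: the bound on $S$.* Since $\zeta=g-\bar v$ and $\bar v_j$ is $\mathcal F_{t_j}$-measurable,

$$S(\mathbb Q_0)\le2R(f)+\mathbb E_{\mathbb Q_0}|\bar v|^2.$$

Write $\bar v=v_0+Uw$. By Proposition 1(iii), $\|U\|_{\rm op}^2\le\mathbb E|\bar v|^2\le2\kappa\lambda$. Under $\mathbb Q_0$, the vector $w$ is the sum of the standard Gaussian increments of $B$ and a vector of squared length at most $\|f\|^2\le2\kappa$. Therefore

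$$\mathbb E_{\mathbb Q_0}|\bar v|^2\le2\mathbb E|\bar v|^2+4\kappa\|U\|_{\rm op}^2\le(4+8\kappa)\kappa\lambda.$$

Together with $R(f)\le\kappa\lambda$, this proves the second claim. ∎

### B.2. Proofs of Lemma 2 and Proposition 3

**Proof of Lemma 2.** Let $\psi(x)=\min\{1,(r-|x|)^+\}$. We seek $\chi_r=\psi^2P$ with $P(x)=c_0+c_1x^2$.

For $i=0,1,2$, the moments $\mathbb E[\psi(\xi)^2\xi^{2i}]$ equal $1,1,3$ up to errors $O(e^{-r^2/3})$. For large $r$, the two moment conditions are therefore an invertible linear system. Its solution is continuous in $r$ and satisfies $c_0=1+O(e^{-r^2/3})$ and $c_1=O(e^{-r^2/3})$.

On $(-r,r)$, we thus have $P=1+O(r^2e^{-r^2/3})$ and, almost everywhere,

$$\frac{(\chi_r')^2}{\chi_r}=\frac{(2\psi'P+\psi P')^2}{P}=O\big(1_{\{|x|>r-1\}}+c_1^2x^2\big).$$

The Gaussian expectation of the right side is $O(e^{-r^2/3})$. All the claims follow for large $r$. ∎

**Proof of Proposition 3.** On $\{\nu>0\}$, the variable $\xi$ is standard normal under $\mathbb Q_0$ given $\mathcal F_\tau$. Hence $\mathbb Q$ is a probability measure that agrees with $\mathbb Q_0$ on $\mathcal F_\tau$. Since $r^2\ge\beta^2/(2\kappa)$, we also have $e^{-r^2/4}\le\delta$. On $\{\nu=0\}$ the two laws coincide and the log-density is at most $\kappa+\beta$, so we argue on $\{\nu>0\}$.

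*The density.* Where $\chi_r(\xi)>0$, we have $\nu\xi\le\beta$. Therefore

$$\log\frac{d\mathbb Q}{d\mathbb P}=\int_0^\tau f\,dB+\nu\xi+\tfrac12\|f\|^2+\log\chi_r(\xi)\le2\beta+\kappa+\delta.$$

*Quadratic polynomials.* Under $\mathbb Q_0$, the pair $(w,\xi)$ is jointly Gaussian given $\mathcal F_\tau$. If $X$ is a polynomial of degree at most two in $w$, then $\mathbb E_{\mathbb Q_0}[X\mid\mathcal F_\tau,\xi]$ has degree at most two in $\xi$. Weighting by $\chi_r$ preserves the first two moments of $\xi$. Hence

$$\mathbb E_{\mathbb Q}[X\mid\mathcal F_\tau]=\mathbb E_{\mathbb Q_0}[X\mid\mathcal F_\tau]. \tag{13}$$

In particular, $\mathbb E_{\mathbb Q}Y=\mathbb E_{\mathbb Q_0}Y$.

*Predictable returns.* Fix $j$. On $\{t_j\le\tau\}$, identity (13) and the tower property show that $\mathbb E[\zeta_j\mid\mathcal F_{t_j}]$ is the same under the two laws. This event therefore contributes equally to $S(\mathbb Q)$ and $S(\mathbb Q_0)$.

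On $\{t_j>\tau\}$, write $\zeta_j=\int_{t_j}^nc_j(t)\,dW_t$ with $c_j$ deterministic, and put $z_j=\int_{t_j}^nc_j(t)f_t\,dt$. The variable $z_j$ is $\mathcal F_\tau$-measurable. Under $\mathbb Q_0$, given $\mathcal F_{t_j}$, the pair $(\zeta_j,\xi)$ is Gaussian, $\zeta_j$ has mean $z_j$, and its covariance with $\xi$ is $z_j/\nu$. Gaussian integration by parts and Bayes' rule give

$$\mathbb E_{\mathbb Q}[\zeta_j\mid\mathcal F_{t_j}]=z_j\,\mathbb E_{\mathbb Q}\Big[1+\frac{\chi_r'(\xi)}{\nu\chi_r(\xi)}\ \Big|\ \mathcal F_{t_j}\Big].$$

Since $\chi_r'$ is odd and $1/\nu=r/\beta$, Lemma 2 yields

$$\mathbb E_{\mathbb Q}\Big[\Big(1+\frac{\chi_r'(\xi)}{\nu\chi_r(\xi)}\Big)^2\ \Big|\ \mathcal F_\tau\Big]=1+\frac{r^2}{\beta^2}\,\mathbb E_{\mathbb Q_0}\Big[\frac{\chi_r'(\xi)^2}{\chi_r(\xi)}\ \Big|\ \mathcal F_\tau\Big]\le1+\frac\delta{\beta^2}.$$

By Jensen's inequality, the contribution of $\{t_j>\tau\}$ to $S(\mathbb Q)$ is at most $1+\delta/\beta^2$ times its contribution to $S(\mathbb Q_0)$. Summing over $j$ completes the proof. ∎

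## C. Proofs for §5

### C.1. Upper Bounds

**Proof of Proposition 4.** Put $s=\sqrt{2\epsilon e^k}\le1$. Consider the auxiliary problem $(\varsigma Y,\varsigma s\zeta)$. Let $F'$ be its adversary's payoff, and let $\lambda'$ and $v'$ be given by Proposition 1 with $\kappa=k$.

*Lower bound on $V$.* Let $\mathbb Q'$ have density $Z'\le e^k$, and define $\mathbb Q$ by the density

$$Z=1+\varsigma\epsilon(Z'-1)\ge\tfrac12.$$

Since $e^k\le1/p$, formula (4) gives $\rho_{q,\alpha}[C^v]\ge\mathbb E_{\mathbb Q}C^v\ge F(\mathbb Q)$ for every policy.

Write $Z_j$ and $Z_j'$ for the conditional expectations of the two densities given $\mathcal F_{t_j}$. As $\mathbb E[\zeta_j\mid\mathcal F_{t_j}]=0$,

$$S(\mathbb Q)=\frac12\sum_j\mathbb E\Big[\frac{\epsilon^2(Z_j')^2}{Z_j}\,\mathbb E_{\mathbb Q'}[\zeta_j\mid\mathcal F_{t_j}]^2\Big]\le2\epsilon^2e^kS(\mathbb Q')=\epsilon s^2S(\mathbb Q').$$

Also $\mathbb E_{\mathbb Q}Y=\epsilon\,\mathbb E_{\mathbb Q'}[\varsigma Y]$. Hence $F(\mathbb Q)\ge\epsilon F'(\mathbb Q')$. Taking the supremum over $\mathbb Q'$ and applying Theorem 1 to the auxiliary problem gives

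$$V(q,\alpha)\ge\epsilon\,\theta(k)\,k\lambda'. \tag{14}$$

*Upper bound on $V^{\rm aff}$.* Use the affine policy $v=sv'$. The auxiliary cost of $v'$ is

$$C'=\varsigma\big(Y+\langle v,\zeta\rangle\big)+\tfrac12|v'|^2.$$

Since $s\le1$, we have $\varsigma C^v\le C'$. Proposition 1(iii) gives $\mathbb EC^v=s^2\,\mathbb EC'\le s^2k\lambda'$. Moreover $1-\varsigma\epsilon\le3/2$. By (4) and Proposition 1(iv),

$$\rho_{q,\alpha}[C^v]\le3\epsilon e^kk\lambda'+\epsilon\lambda'\big(k+\log(1/p)\big).$$

Dividing by (14) proves the claim. ∎

**Upper bounds in Theorems 2 and 3.** Theorem 1 gives $\Gamma(q)\le2/\theta(\log(1/q))$. This proves Theorem 2(i) and the upper bound in Theorem 2(ii).

Every policy satisfies $\alpha\,\mathrm{CVaR}_q[C^v]\le\rho_{q,\alpha}[C^v]\le\mathrm{CVaR}_q[C^v]$, so

$$\Gamma(q,\alpha)\le\Gamma(q)/\alpha. \tag{15}$$

For fixed $q$, use (15) when $\alpha>q/2$. Otherwise use Proposition 4 with $\varsigma=+1$ and $k=\log(1/q)$. This shows that $\bar\Gamma(q)<\infty$.

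For the asymptotics, choose the form of (4) with $p=\min\{q,1-q\}$, and set $e^k=\ell/\log^2\ell$. Then $k\sim\log\ell$, and the bound of Proposition 4 equals $(1+o(1))\,\ell/\log\ell$.

As $q\to1$, the condition $2\epsilon e^k\le1$ eventually holds for all $\alpha$, because $\epsilon\le2e^{-\ell}$. As $q\to0$, it fails only when $1/\alpha<2e^k$. In that case (15) gives $\Gamma(q,\alpha)=O(\ell/\log^2\ell)$. Thus $\bar\Gamma(q)\le(1+o(1))\,\ell/\log\ell$ at both ends. ∎

### C.2. Lower Bounds

We use the model (5), and write $I(u)=\int_0^1u\,dW$ and $N(u)^2=\mathbb E\int_0^1u^2\,dt$. Along $n=2^i$, every square-integrable adapted process is an $L^2$ limit of $n$-step policies, and the corresponding costs converge in $L^1$. It therefore suffices to exhibit one good continuous-time policy, and to bound all affine $n$-step policies from below uniformly in $n$.

**Lower bounds in Theorems 2(iii) and 3.** As $q\to1$, take $\alpha=1$ and $\varsigma=-1$. As $q\to0$, take $\alpha=q$ and $\varsigma=+1$. In both cases $p=e^{-\ell}$, and $\rho=\rho_{q,\alpha}$ satisfies $\rho[X]\le2\mathbb EX$ for $X\ge0$. Let

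$$Y=\tfrac\varsigma2(W_1^2-1),\qquad \eta=\epsilon\,\ell\log\ell.$$

*A nonlinear policy.* Put $k=\log(\ell\log\ell)$ and $\varphi=(W_1^2/2-k)^+$. By the martingale representation theorem, there is a $u$ with $I(u)=-\varsigma(\varphi-\mathbb E\varphi)$. Since $\mathbb P(W_1^2/2>x)\le e^{-x}$, we have $N(u)^2\le\mathbb E\varphi^2\le2e^{-k}$.

The centered variable $X=Y+I(u)$ satisfies

$$\varsigma X=\min\{W_1^2/2,\,k\}-\tfrac12+\mathbb E\varphi\le k.$$

By (4), $\rho[X]\le\epsilon k$. Subadditivity gives

$$\rho[C^u]\le\epsilon k+\eta N(u)^2\le\epsilon(k+2)=(1+o(1))\,\epsilon\log\ell.$$

*Affine policies.* Choose $z$ so that $A=\{|W_1|>z\}$ has probability $p$. Then $\mu=\mathbb E[W_1^2-1\mid A]\sim2\ell$. Let $Z=1+\varsigma\epsilon(1_A/p-1)$. By (4), $\rho[C]\ge\mathbb E[ZC]$. In both cases $Z\ge(1-p)1_{A^c}$.

If $X$ is a centered polynomial of degree at most two, then $\mathbb E[X\mid W_1]$ is a linear combination of $W_1$ and $W_1^2-1$. Consequently

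$$\mathbb E[ZX]=\tfrac12\varsigma\epsilon\mu\,\mathbb E[X(W_1^2-1)].$$

For affine $u$, this applies to both $Y$ and $I(u)$. It gives $\mathbb E[ZY]=\epsilon\mu/2$ and $|\mathbb E[ZI(u)]|\le\epsilon\mu N(u)$.

Each $u_t$ is Gaussian, so $\mathbb E[1_Au_t^2]\le\sqrt{3p}\,\mathbb Eu_t^2$. For small $p$, it follows that $\mathbb E[Z\int_0^1u^2\,dt]\ge N(u)^2/2$. Therefore

$$\rho[C^u]\ge\frac{\epsilon\mu}2-\epsilon\mu N(u)+\frac\eta4N(u)^2\ge\frac{\epsilon\mu}2-\frac{\epsilon^2\mu^2}\eta=(1-o(1))\,\epsilon\ell.$$

The ratio of the two bounds is $(1-o(1))\,\ell/\log\ell$. ∎

**Lower bound in Theorem 2(ii).** Let $q=e^{-K}$ and $k=\sqrt{2K}$. Take $Y=W_1w_{n+1}$ and $\eta=q/K$.

*A nonlinear policy.* Choose $u$ with $I(u)=k(\mathbb E|W_1|-|W_1|)$, so that $N(u)\le k$. The variable $w'=\operatorname{sgn}(W_1)w_{n+1}$ is standard normal and independent of $W$, and

$$C^u=k\sqrt{2/\pi}+|W_1|(w'-k)+\frac\eta2\int_0^1u^2\,dt.$$

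We have $\mathrm{CVaR}_q[X]\le\mathbb EX^+/q$ for every $X$, and $\mathbb E(w'-k)^+\le e^{-k^2/2}=q$. Hence

$$\mathrm{CVaR}_q[C^u]\le k\sqrt{2/\pi}+2.$$

*Affine policies.* For large $K$, define $\mathbb Q$ by changing only the law of $(W_1,w')$, keeping these two variables independent. Let $W_1$ be symmetric, with $W_1^2$ uniform on $[1-1/K,\,1+1/K]$. This law has density at most $5K$ relative to the standard normal. Condition $w'$ to exceed $z$, where $\mathbb P(w'>z)=5Kq$. Then $d\mathbb Q/d\mathbb P\le1/q$ and $z\sim k$.

For affine $u$, the variable $I(u)$ is a centered polynomial of degree at most two in the increments of $W$. Its conditional mean given $(W_1,w')$ is a linear combination of $W_1$ and $W_1^2-1$. Both have mean zero under $\mathbb Q$, so $\mathbb E_{\mathbb Q}I(u)=0$. Dropping the nonnegative trading cost gives

$$\mathrm{CVaR}_q[C^u]\ge\mathbb E_{\mathbb Q}\big[|W_1|\,w'\big]\ge z\sqrt{1-1/K}=(1-o(1))\,k.$$

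The ratio of the two bounds tends to $\sqrt{\pi/2}$. ∎

## D. Proofs for §6

**Proof of Corollary 1.** Since $\rho$ is not the mean, some $\mu\in\mathcal M$ gives mass $\alpha>0$ to $(0,q]$ for some $q<1$. Hence $\rho\ge\rho_{q,\alpha}$.

Let $v$ be affine and $X=C^v-\mathbb EC^v$. On Gaussian polynomials of degree at most two, the $L^r$ and $L^1$ norms are equivalent, with a constant depending only on $r$ (Janson, 1997, Chapter 5). Testing with the density $1+(1-q)(1_{\{X>0\}}-\mathbb P(X>0))$ gives $\mathrm{CVaR}_q[X]\ge\frac{1-q}2\mathbb E|X|$.

It follows that $\rho[X]\le c'\alpha\,\mathrm{CVaR}_q[X]$, with $c'\ge1$ depending only on $\rho$. As $\mathbb EC^v\ge0$, we get $\rho[C^v]\le c'\rho_{q,\alpha}[C^v]$ for every affine $v$. The claim holds with $c_\rho=c'\,\bar\Gamma(q)$. ∎

**Proof of Corollary 2.** Write $\rho=\rho_{q,\alpha}$ and $\Gamma=\Gamma(q,\alpha)$. The map $u\mapsto C^u$ is continuous from $L^2$ to $L^1$. Step policies that depend on finitely many past increments of $W$ are dense. It is therefore enough to compare affine policies with one such policy $u$.

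Fix a grid for $u$. For step policies on this grid, causality of $L$ lets us write $C-Y$ as a positive definite quadratic form in finitely many decisions, plus a linear form in them with jointly Gaussian coefficients.

Given $\varepsilon>0$, replace $Y$ by a polynomial of degree at most two in finitely many increments, with the same mean and within $q\varepsilon$ of $Y$ in $L^1$. This changes every value of $\rho$ by at most $\varepsilon$. Orthonormalize the Gaussian variables involved, listing the grid increments first and in time order. The result is an LQG problem in the sense of Definition 1, and its smallest expected cost is some $J'\ge J$.

By the definition of $\Gamma$, or trivially if that problem has $Y\equiv0$ in normal form,

$$\inf_{u'\text{ affine}}\rho[C^{u'}]-\varepsilon-J'\le\Gamma\big(\rho[C^u]+\varepsilon-J'\big).$$

Since $\Gamma\ge1$, the inequality remains true with $J$ in place of $J'$. Letting $\varepsilon\to0$ completes the proof. ∎
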